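# Strong NP-hardness and inapproximability of h-hop local search for the Polsby-Popper compactness score

Claude

*Autonomous unpublished manuscript*

**Abstract.** A districting plan can be made more compact by a local search in which each geographic unit may move to a district at most $h$ hops away. Belotti, Buchanan, and Ezazipour proved that it is weakly NP-complete to decide whether such a step can lower the average inverse Polsby-Popper score. We prove that this problem is *strongly* NP-complete for every fixed $h\ge1$ and every fixed number $k\ge2$ of districts, with contiguity and population balance relaxed. For $k\ge3$ the adjacency graph is a rectangular grid. For $k=2$ a unit may have three pieces, and the graph need not be planar. We then enforce contiguity and consider two districts on planar maps, with lakes, made of $n$ rectangles of bounded size. There it is NP-hard to distinguish a locally optimal plan whose districts have Polsby-Popper score at most $n^{-1+\varepsilon}$ from a plan that is one hop away from districts with score at least $\pi/4-\varepsilon$. So the best neighboring plan is NP-hard to approximate within $n^{1-\varepsilon}$, and this exponent is optimal for such maps.

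## 1. Introduction

Courts and mapmakers often judge the shape of a district by the score of Polsby and Popper (1991), which compares its area $A$ with its perimeter $P$:

$$\text{(Polsby-Popper score)}\qquad \mathrm{PP}=\frac{4\pi A}{P^2}.$$

A disk scores $1$, a square scores $\pi/4$, and a long winding district scores nearly $0$.

Belotti et al. (2025) optimize this score with mixed-integer second-order cone programs. Their procedure *Cleanup* repeatedly replaces a plan by a better one from its $h$-hop neighborhood, as measured by the average of $\mathrm{PP}^{-1}$ over the districts. Their Theorem 1 states that it is NP-complete to decide whether a better neighbor exists, even for $h=1$ and $k=2$ districts with contiguity and population balance relaxed.

Their reduction is from subset sum. It needs exponentially large areas, and the improvement that it hides is exponentially small. This leaves two questions. Does the problem become easy when areas and border lengths are small integers? If a neighbor is far better than the current plan, can we find a neighbor that is at least somewhat better?

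### 1.1. Our Contributions

Both answers are negative unless P = NP. All of our maps are drawn on an integer lattice of polynomial size.

1. *Strong NP-completeness* (Theorem 1). With both constraints relaxed, the problem is strongly NP-complete for all fixed $k\ge2$ and $h\ge1$. It is even hard to distinguish a globally optimal plan from one that can be improved in one hop. For $k\ge3$, the units are simple polygons arranged in a rectangular grid. For $k=2$, they may have up to three pieces.
2. *Inapproximability with relaxed constraints* (Theorem 2). If $k$ is part of the input and $h=1$, the best neighbor cannot be approximated within $A^{1/2-\varepsilon}$ on planar lattice maps of total area $A$.
3. *Tight inapproximability for two contiguous districts* (Theorem 3). For every fixed $h\ge1$, it is NP-hard to find any improvement, even when a plan that is better by a factor of $n^{1-\varepsilon}$ lies one hop away. The maps are planar, have lakes, and consist of $n$ rectangles of bounded size. On such maps, keeping the current plan is already an $O(n)$-approximation.

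We do not prove strong NP-hardness when $k=2$, the graph is planar, and both constraints are relaxed. Remark 1 shows that doing so would prove NP-hardness of planar minimum bisection with polynomially bounded weights.

### 1.2. Outline

Section 2 reviews earlier work and fixes notation. Section 3 treats *Cleanup* with relaxed constraints, and Section 4 treats it with contiguity. Section 5 lists open questions.

## 2. Background and Literature Review

### 2.1. Complexity of Compact Districting

Besides Belotti et al. (2025), the closest work is that of Haunert et al. (2026). They show that finding a single region of maximum Polsby-Popper score in a planar subdivision is weakly NP-hard. Building on Park and Phillips (1993), they also solve that problem in pseudopolynomial time. For partitions into $k$ districts, they prove weak NP-hardness of maximizing the smallest score. We know of no earlier strong NP-hardness or inapproximability result for *Cleanup*.

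Other hardness results concern partitions whose parts have prescribed sizes. Dyer and Frieze (1985) and Cohen-Addad et al. (2020) show that connected balanced partitions of planar graphs are hard to find. Feldmann (2013) proves polynomial inapproximability of the cut size for balanced partitions of grid graphs into many parts. In our setting a feasible plan is supplied, and none of the proofs relies on population balance.

We borrow several ideas. Long winding borders, or rivers, are used in the reduction of Belotti et al. (2025). Proving hardness of local optimality by supplying a near-solution goes back at least to Papadimitriou and Steiglitz (1977). Lemma 2 concerns a variant of multiterminal cut (Dahlhaus et al. 1994) whose planar three-color hardness is known in geometric form (Abrahamsen et al. 2020), and we prove it only for completeness. The network in Section 4.2 is an instance of the planar 2-disjoint connected subgraphs problem, shown NP-hard by Gray et al. (2012). It uses trees and planar duality in the manner of Demaine and Rudoy (2018).

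### 2.2. Terminology and Notation

A state is divided into $n$ geographic units, which are the vertices of a graph $G=(V,E)$. Two units are adjacent if they share a border of positive length. The state's boundary, including the shores of any lakes, is its *coast*. In a *lattice map*, each unit is a union of unit cells of the integer lattice. Our reductions list these cells one by one, so they prove hardness in the strong sense.

A *plan* is a function $d:V\to[k]$ whose districts $D_j=d^{-1}(j)$ are nonempty. It is *contiguous* if every $G[D_j]$ is connected. Let $A_j$ and $P_j$ be the area and perimeter of $D_j$, where the perimeter includes the district's coast. Let $A$ be the total area, and put

$$F(d)=\sum_{j=1}^k \frac{P_j^2}{A_j}.$$

The average inverse Polsby-Popper score is $F(d)/(4\pi k)$. We call $d'$ *more compact* than $d$ if $F(d')<F(d)$.

**Definition 1** (Belotti et al. 2025). A plan $d'$ lies in the *$h$-hop neighborhood* $N^h[d]$ if each unit $i$ is within $h$ hops of some unit $v$ with $d(v)=d'(i)$.

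The *Cleanup decision problem* asks whether $N^h[d]$ contains a more compact plan that obeys whichever constraints are enforced. For integer data it belongs to NP, since such a plan is a witness.

### 2.3. Known Results Used in the Proofs

**(K1)** Vertex cover is NP-complete on planar graphs (Garey et al. 1976). Minimum bisection is NP-complete on 3-regular graphs (Bui et al. 1987).

**(K2)** Call a CNF formula *two-sided* if each clause has at most three literals, all positive or all negative, and its variable-clause graph is drawn without crossings as follows. The variables lie on a horizontal axis, positive clauses and their edges lie above it, and negative clauses and their edges lie below it. Satisfiability of two-sided formulas is NP-complete (de Berg and Khosravi 2012). The drawing may be taken to be rectilinear, with variables as segments of the axis and clauses as horizontal segments with vertical legs.

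**(K3)** Take a plane triangulation with $\nu$ vertices and an edge $st$ on its outer face. One can compute in polynomial time a *visibility drawing* on an $O(\nu)\times O(\nu)$ grid. In it, vertices are disjoint horizontal bars, and edges are internally disjoint vertical segments that meet only the bars of their endpoints. The bar of $s$ is the unique lowest one, and the bar of $t$ is the unique highest (Rosenstiehl and Tarjan 1986, Tamassia and Tollis 1986). We draw any simple plane graph by triangulating it and then erasing the added edges.

## 3. Cleanup with Relaxed Constraints

In this section, plans need not be contiguous or population-balanced.

**Theorem 1.** *Fix $k\ge2$. Given a lattice map and a contiguous plan $d$ with $k$ districts, it is NP-hard to distinguish between the following cases:*

1. *some plan in $N^1[d]$ is more compact than $d$;*
2. *no plan at all is more compact than $d$.*

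*For $k\ge3$, this holds when the state has no lakes, every unit is a simple polygon, and $G$ is a rectangular grid graph. For $k=2$, it holds when every unit consists of at most three polygons.*

The proof occupies Sections 3.1–3.3.

### 3.1. Forcing the District Areas

We first show that the objective alone can prescribe the area of every district.

Suppose that we have a lattice map, a plan $d$ with district areas $\bar A_1,\dots,\bar A_k$, and a coastal unit $r_j\in D_j$ for each $j$, called an *anchor*. A plan is *exact* if its districts can be numbered so that district $j$ contains $r_j$ and has area $\bar A_j$. We always number exact plans in this way. Given edge weights $w$, let $w(d')$ be the total weight of the edges cut by $d'$.

**Lemma 1.** *Given nonnegative integer weights $w$ in unary, one can redraw the map in polynomial time as a lattice map with the same graph, so that:*

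1. *every exact plan is more compact than every plan that is not exact;*
2. *if $d'$ and $d''$ are exact and $w(d')<w(d'')$, then $d'$ is more compact than $d''$.*

*The topology of the units and of the state is unchanged.*

*Proof.* A unit segment of border or coast can be lengthened by any integer $\ell\ge0$ without changing areas or adjacencies. Inside its middle third, insert a symmetric square wave with amplitude $1/8$ and $2\ell$ periods. Each period adds length $1/2$, and waves on different segments are disjoint. If $\ell^*$ is the largest length added, give all waves the period $1/(6\ell^*)$. Magnifying by $24\ell^*$ at the end restores a lattice map and changes no score. We calculate before this magnification.

Let $Q_0$ be the sum of the perimeters of all units, and lengthen each border $e$ by $Q_0w_e$. Every cut originally had length less than $Q_0$, so a cut of smaller weight now has smaller length. Let $Q$ be the new sum of the perimeters of all units. Put $\Lambda=16AQ^2$, and lengthen the coast of each $r_j$ by $\Lambda\bar A_j$.

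Consider any plan $d'$. Let $q_j$ be the perimeter of its district $j$ before this last step. Then $q=\sum_jq_j\le Q$ is twice the cut length plus a constant. Let $\hat A_j$ be the sum of $\bar A_l$ over the anchors $r_l$ in district $j$. We have

$$P_j=\Lambda A_j+\rho_j,\qquad\text{where}\quad \rho_j=q_j+\Lambda(\hat A_j-A_j).$$

Since $\sum_j\rho_j=q$,

$$F(d')=\Lambda^2A+2\Lambda q+\sum_{j=1}^k\frac{\rho_j^2}{A_j}.\tag{1}$$

If $\hat A_j=A_j$ for all $j$, then each district contains an anchor, because $A_j>0$. Thus these equalities hold precisely for exact plans. For an exact plan, the last sum in (1) lies between $0$ and $Q^2$. For any other plan, some $|\rho_j|\ge\Lambda-Q\ge\Lambda/2$, so the last sum is at least

$$\frac{\Lambda^2}{4A}=4\Lambda Q^2>2\Lambda Q+Q^2 .$$

This proves the first claim. Cut lengths are integers, so a shorter cut lowers $2\Lambda q$ by at least $4\Lambda>Q^2$. This proves the second. $\square$

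### 3.2. Two Districts

*Proof of Theorem 1 for $k=2$.* Let $H$ be a 3-regular graph with $2m$ vertices. We ask whether it has a bisection that cuts at most $K$ edges.

Take a rectangle with three rows of $9m$ cells. The top row is the anchor $r_1$, and the bottom row is the anchor $r_2$. In the middle row, use two consecutive cells for each edge $uv$ of $H$, giving one to unit $u$ and one to unit $v$. The remaining $3m$ cells form a unit $s$. Each vertex of $H$ is thus a unit of area three.

Let $d$ have districts $\{r_1\}\cup V(H)$ and $\{r_2,s\}$. Give weight $2$ to the edges of $H$, weight $2K+1$ to $r_1s$, and weight $0$ to all other edges. Then $w(d)=2K+1$.

An exact plan that keeps $s$ in district 2 equals $d$. The other exact plans move $s$ to district 1 and exactly $m$ vertices of $H$ to district 2. They correspond to the bisections of $H$, and their weight is twice the number of edges of $H$ that are cut. They all lie in $N^1[d]$, because every unit of the middle row touches both anchors. Lemma 1 completes the proof. $\square$

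### 3.3. Three or More Districts

A third district lets us start from a planar problem.

**Lemma 2.** *Given a planar graph $H$ with positive integer edge weights in unary, a coloring of some vertices with colors $1,2,3$, and an integer $K\ge0$, it is NP-hard to decide whether the coloring extends to all vertices so that the bichromatic edges weigh at most $K$.*

*Proof.* Start with a planar vertex cover instance $H_0$. Replace each edge $uv$ by a path $u,a,b,v$, and attach to $u$ a leaf precolored $1$. Also attach to every original vertex a leaf precolored $2$. All these edges have weight one.

Restrict the original vertices to colors $\{1,2\}$, each $a$ to $\{2,3\}$, and each $b$ to $\{1,3\}$. To enforce a restriction, attach two leaves precolored with the allowed colors. Give their edges a common weight $W$ that exceeds the number of weight-one edges. Obeying the restriction costs $W$ and violating it costs $2W$, so optimal colorings obey all restrictions.

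When $(u,v)$ is colored $(1,1)$, $(1,2)$, $(2,1)$, or $(2,2)$, the least cost of the path is $2$, $2$, $1$, or $2$, respectively. With the leaf precolored $1$, these costs become $2,2,2,3$. Up to a known constant, the total is therefore the number of original vertices colored $1$ plus the number of edges of $H_0$ that they leave uncovered. Its minimum is the vertex cover number of $H_0$. $\square$

*Proof of Theorem 1 for $k\ge3$.* Take an instance $(H,K)$ of Lemma 2.

**The initial plan.** Let $g$ be an integer chosen below, and let $I=2g+1$. Take the grid graph on the integer points with $-I-3\le x\le I$ and $-I\le y\le I$. For $i\in[I]$, let $\gamma_i$ be the grid path with successive corners

$$(-i,i),\quad(i,i),\quad(i,-i),\quad(-i-3,-i),\quad(-i-3,i+3),$$

cut off where it leaves the grid. These paths are disjoint, except that $\gamma_i$ ends where $\gamma_{i+3}$ begins. Assign $\gamma_i$ to the district in $\{1,2,3\}$ that is congruent to $i$ modulo 3. This gives three interleaved spirals, each of which reaches the top row.

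Add the unassigned vertices one at a time to the district of a neighbor. If $k>3$, append $k-3$ columns to the grid, each forming a district. The resulting plan $d$ is contiguous. Choose an anchor for each district on the boundary of the grid.

In the *window* $|x|\le g$, $g<y\le2g$, the rows cycle through districts $1,2,3$. Any unit in the window can move to any of these districts in one hop.

**Embedding $H$.** By magnifying a visibility drawing of $H$, we obtain disjoint connected sets $C_v$ of grid vertices, one for each vertex $v$ of $H$. For each edge $uv$, designate a grid edge between $C_u$ and $C_v$. Thicken the bars so that every $C_v$ contains three vertically consecutive vertices. Let $\mu=\sum_v|C_v|$.

Choose $g$, polynomially bounded, so that the window holds these sets and the following further units:

- $2\mu+1$ *spare* units from each of districts $1,2,3$;
- three units $s_2,s_3,f$ of district 1, with $f$ adjacent to $s_2$.

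If $v$ is precolored $j$, choose a unit of $C_v\cap D_j$ as its *pin*. The spare units and the non-pin units of the sets $C_v$ are *mobile*. All other units except $s_2$ and $s_3$ are *fixed*.

Define weights $w^\circ$ as follows. A designated edge gets twice its weight in $H$, an edge inside a set $C_v$ gets $2K+2$, and every other edge gets $0$. Since $d$ splits each $C_v$, the number

$$T=w^\circ(d)-(2K+1)$$

is positive. Obtain $w$ from $w^\circ$ by giving weight $T$ to the edge $s_2f$. Then $w(d)=T+2K+1$.

**The areas.** Give each unit $i$ a vector $\alpha_i\in\mathbb Z^{k+3}$. A mobile unit of $D_j$ gets the standard basis vector $e_j$, and a fixed unit of $D_j$ gets $e_{3+j}$. Put

$$\alpha_{s_2}=-\mu e_1+(2\mu+1)e_2-\mu e_3,\qquad \alpha_{s_3}=-\mu e_1-\mu e_2+(2\mu+1)e_3 .$$

The coordinates of every vector sum to one. Define

$$Z=1+2\sum_i\|\alpha_i\|_1,\qquad \omega_i=\sum_{c=1}^{k+3}\alpha_i(c)Z^{c-1},\qquad S=3+\sum_i|\omega_i| .$$

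These numbers are polynomially bounded because $k$ is fixed.

Draw the units as $S\times S$ squares. Then go through each row from left to right, making the area of unit $i$ equal to $S^2+\omega_i$ by moving a strip of cells across its right side. For the last unit of a row, this alters the coast. Each strip has thickness one and length at most $S-3$, so it can avoid the corners. The units remain simple polygons, and $G$ remains the grid.

Two sets of units have equal area if and only if they have equal vector sums. Indeed, $\sum_i|\omega_i|<S^2$, so equal areas force equal sums of $\omega$. By the choice of $Z$, this forces equality in every coordinate. Conversely, equal vector sums give equal sums of $\omega$ and equal numbers of units.

Now apply Lemma 1. It remains to compare the weights of exact plans.

**"No" instances.** Let $d'\neq d$ be exact. Coordinates $4,\dots,k+3$ show that no fixed unit moves. In district 1, coordinates 2 and 3 must each sum to $\mu+1$. If exactly one of $s_2,s_3$ stayed there, one of these sums would be at least $2\mu+1$. If both stayed, any mobile unit that moved would make a coordinate of its new district too large, so $d'$ would equal $d$. Hence both leave district 1, and

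$$w(d')=T+w^\circ(d').$$

Suppose that $w^\circ(d')\le2K$. Then $d'$ is constant on each $C_v$ and respects the pins. It gives an extension of the coloring of $H$ with cost at most $K$, after any colors above $3$ are replaced by $1$. This is impossible in a "no" instance. Since $w^\circ$ is even, we get $w^\circ(d')\ge2K+2$, and so $w(d')>w(d)$. By Lemma 1, no plan is more compact than $d$.

**"Yes" instances.** Take an extension of cost at most $K$, and assign each $C_v$ to the district given by the color of $v$. The pins stay in place, and at most $\mu$ units move from any district to any other. Move spare units until the following totals are reached:

- district 1 sends $\mu$ mobile units to each of districts 2 and 3;
- districts 2 and 3 each send $\mu$ mobile units to the other and $\mu+1$ to district 1.

Finally, move $s_2$ to district 2 and $s_3$ to district 3. The mobile units change the vector sum of district 2 by $\mu e_1-(2\mu+1)e_2+\mu e_3$, which $\alpha_{s_2}$ cancels. District 3 is symmetric, and so district 1 also keeps its sum. The new plan $d'$ is therefore exact. It lies in $N^1[d]$ because only units in the window moved. Since $w(d')\le T+2K<w(d)$, it is more compact than $d$. $\square$

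**Corollary 1.** *For all fixed $k\ge2$ and $h\ge1$, the Cleanup decision problem with relaxed constraints is strongly NP-complete on the maps of Theorem 1. Unless P = NP, minimizing $F$ on these maps, over $N^h[d]$ or over all plans, admits neither a pseudopolynomial algorithm nor an FPTAS.*

*Proof.* Only the claim about an FPTAS needs an argument. On a lattice map $P_j\le4A_j$, so $F\le16A$. Each value of $F$ has denominator at most $A^k$. Distinct values thus differ by a factor of at least $1+1/(16A^{2k+1})$, and an FPTAS would find an optimum in time polynomial in $A$. $\square$

**Remark 1.** Suppose that $k=2$, $G$ is planar, and the data are unary integers. Once the area and coast length of $D_1$ are fixed, $F$ increases with the cut length. So it suffices to solve polynomially many minimum cut problems with four prescribed sums over $D_1$: its area, its coast length, and the numbers of its units that the neighborhood forces into district 1 and into district 2.

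Written as digits, these conditions become one equation $\omega(D_1)=T$, for nonnegative weights of polynomial total $W$. Two isolated vertices of weights $2W-T$ and $W+T$ turn this equation into a bisection constraint. Hence this case has a polynomial-time Turing reduction to planar minimum bisection with unary weights, for which we know of no NP-hardness proof.

### 3.4. Many Districts

When $k$ may grow, the objective alone rules out good approximations.

**Theorem 2.** *Fix $\varepsilon\in(0,1/2)$, and let $k$ be part of the input. On lattice maps with planar $G$, where lakes and islands are allowed, it is NP-hard to approximate the minimum of $F$ over $N^1[d]$ within a factor of $A^{1/2-\varepsilon}$.*

*Proof.* Take a two-sided formula of size $m$ with a rectilinear drawing on an $O(m)\times O(m)$ grid, magnified by three. Put $L=m^{\lceil8/\varepsilon\rceil}$. Insert $2L$ columns between consecutive variables and $3L$ rows along the axis.

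Center an $L\times L$ square unit on each variable. On its top and bottom sides place two *hubs*, representing its positive and negative literals. Each hub is a row of $O(m)$ cells, as wide as the variable's segment. Each clause becomes one unit, one cell thick, that follows its segment and legs to the hubs. It has $O(mL)$ cells and coast length at least $L$.

Create one district for each hub. In $d$, each square and each clause joins the district of an adjacent hub. In a plan of $N^1[d]$, it may join the district of any adjacent hub, and no other.

If the formula is satisfiable, give each square and each clause to an adjacent true literal. The district of a true literal has area at least $L^2$ and perimeter $O(m^2L)$. The district of a false literal is just its hub. Hence $F=O(m^5)$.

If the formula is unsatisfiable, take any plan in $N^1[d]$, and call a literal true when its district contains its variable's square. Some clause has no true literal, so it lies in a district without a square. That district has area $O(m^2L)$ and perimeter at least $L$. Hence $F=\Omega(L/m^2)$.

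The gap is $\Omega(L/m^7)$. Since $A=O(mL^2)$, it exceeds $A^{1/2-\varepsilon}$ for large $m$. $\square$

## 4. Cleanup with Contiguity

In practice, *Cleanup* keeps districts contiguous. With this constraint, two districts already give an essentially maximal gap, and no rivers are needed.

**Theorem 3.** *Fix $h\ge1$ and $\varepsilon\in(0,1/2)$. Consider lattice maps, with lakes allowed, whose $n$ units are $1\times1$ and $1\times19$ rectangles. Given such a map and a contiguous two-district plan $d$ whose districts both have $\mathrm{PP}\le n^{-1+\varepsilon}$, it is NP-hard to distinguish between the following cases:*

1. *some contiguous plan in $N^1[d]$ has $\mathrm{PP}\ge\pi/4-\varepsilon$ for both districts;*
2. *no contiguous plan in $N^h[d]$ is more compact than $d$, and every such plan has $\mathrm{PP}\le n^{-1+\varepsilon}$ for both districts.*

*If each unit has population one, we may also require that $d$ and the plan in case 1 have district populations within $(1\pm\varepsilon)n/2$.*

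We call the districts red and blue. Each is roughly a large square. In $d$, the red district also contains a long thin path, the *snake*, that winds through the blue square. The snake can be given up only if a small network between the squares keeps both districts connected without it. This network encodes satisfiability.

### 4.1. A Formula with a Known Solution

The reduction must output a contiguous plan without solving the given formula. The next lemma makes this possible.

Let $\varphi$ be a two-sided formula. By unit propagation, we may assume that each clause has two or three distinct variables.

**Lemma 3.** *One can construct in polynomial time a two-sided formula $\psi$, with leftmost variable $t_1$, and a satisfying assignment of $\psi$ in which $t_1$ is true. Each clause of $\psi$ has at least two variables, and each literal occurs at most three times. Moreover, $\psi\wedge\neg t_1$ is satisfiable if and only if $\varphi$ is.*

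*Proof.* Let $r\ge1$ bound the number of occurrences of a literal in $\varphi$. Replace its $i$th variable $\xi_i$ by the block of variables

$$t_i,\ x^1,\ y^1,\ \dots,\ x^{2r},\ y^{2r},$$

in this order, where we omit the index $i$ on $x$ and $y$. Put one more $t$-variable after the last block, and write $x^{2r+1}$ for $t_{i+1}$. Give the negative occurrences of $\xi_i$ to distinct variables among $x^1,\dots,x^r$, and the positive occurrences to distinct variables among $x^{r+1},\dots,x^{2r}$, keeping their left-to-right order. Add the clauses

$$x^j\vee y^j\quad(j\in[2r],\ j\ne r),\qquad t_i\vee x^r\vee y^r,$$

$$\neg y^j\vee\neg x^{j+1}\quad(j\in[2r]),\qquad \neg x^r\vee\neg t_{i+1}.$$

The new clauses can be drawn without crossings. They leave $x^1,\dots,x^r$ accessible from below and $x^{r+1},\dots,x^{2r}$ accessible from above. So $\psi$ is two-sided, and the bound on occurrences is immediate.

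For the known assignment, make every $t_i$ true, make $x^j$ true exactly when $j>r$, and make $y^j$ true exactly when $j<r$. This satisfies the new clauses and makes every literal of every original clause true.

If $\varphi$ is satisfiable, then setting $x^j=\xi_i$ and $y^j=\neg\xi_i$ for $j\in[2r]$, with every $t_i$ false, satisfies $\psi\wedge\neg t_1$.

Conversely, take a satisfying assignment of $\psi$ in which $t_i$ is false. The clauses of block $i$ give

$$t_{i+1}\Rightarrow x^{2r}\Rightarrow\dots\Rightarrow x^1 .$$

Together with $\neg x^r\vee\neg t_{i+1}$, this makes $t_{i+1}$ false. So if $t_1$ is false, these implications hold in every block. Set $\xi_i=x^r$. A true positive occurrence then makes $\xi_i$ true, and a true negative occurrence makes it false. Thus $\varphi$ is satisfied. $\square$

### 4.2. The Network

Add the clause $C_0=(\neg t_1)$ to $\psi$, and let $m$ be the number of variables. We build a plane bipartite graph $\Gamma$ whose vertices are *red nodes* and *switches*.

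The red nodes are spine nodes $v_0,\dots,v_m$ on the axis, one node for each clause, and one node for each occurrence of a literal in a clause. The switches are as follows.

- Each literal of the $i$th variable is a switch adjacent to $v_{i-1}$, $v_i$, and its occurrence nodes. The positive literal lies above the axis, and the negative literal lies below it.
- Each occurrence has a *connector*, a switch adjacent to its occurrence node and its clause node.
- A special switch $\sigma$, drawn at the far left, is adjacent to $v_0$ and $C_0$.

For each variable, its two literals and two spine nodes bound a face.

Obtain $\Gamma^+$ by placing a *blue node* in each face of $\Gamma$ and joining it to the switches on that face. Each clause has at least two routes to the spine, so no switch is a cut vertex of $\Gamma$. A switch of degree $\delta\le5$ in $\Gamma$ therefore lies on $\delta$ distinct faces. In $\Gamma^+$, it has $\delta$ red and $\delta$ blue neighbors, in alternating order.

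A *setting* colors each switch red or blue. It is *valid* if each color induces a connected subgraph of $\Gamma^+$.

**Lemma 4.** *A valid setting with $\sigma$ red can be found in polynomial time. A valid setting with $\sigma$ blue exists if and only if $\varphi$ is satisfiable.*

*Proof.* Take a satisfying assignment of $\psi$. Color the following switches red and all others blue:

- the true literals;
- the connectors of all false occurrences;
- the connector of one true occurrence in each satisfied clause;
- the switch $\sigma$, if $t_1$ is true.

The red subgraph is a tree containing every red node. Indeed, the spine nodes and true literals form a path, and the true occurrences hang from it. Each clause is attached once, through a connector or through $\sigma$. The false occurrences hang from their clauses.

By planar duality, any two faces of $\Gamma$ can be joined by crossing only edges outside this tree. Each such edge is incident to a blue switch, which is adjacent to the blue nodes on both sides of the edge. So the blue subgraph is connected. By Lemma 3, this proves the first claim and one direction of the second.

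Now take a valid setting with $\sigma$ blue. The blue node between the two literals of a variable has no other neighbors, so at most one of these literals is red. Choose an assignment that makes all red literals true. A red path from a clause to the spine must pass through one of that clause's literals. Hence $\psi\wedge\neg t_1$ is satisfied, and $\varphi$ is satisfiable. $\square$

### 4.3. The Map

Let $\nu$ be the number of vertices of $\Gamma^+$. We may assume that $\nu$ is large, by padding $\varphi$ with unused variables. Put

$$\Delta=2h+2,\qquad \kappa=2\nu^{\lceil4/\varepsilon\rceil},\qquad s=\nu^3\kappa .$$

**Drawing the network.** Take a visibility drawing of $\Gamma^+$ with $v_0$ lowest and $\sigma$ highest, and magnify it by $\Delta\kappa$. Turn the bar of each red or blue node into a row of unit squares. Turn each edge into a column of unit squares, called a *causeway*.

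Replace the bar of each switch other than $\sigma$ by a $1\times19$ rectangle just to the left of that bar. Divert its at most ten causeways along horizontal lanes, two rows apart, to alternate cells of the rectangle's top and bottom sides. The magnification leaves room to do this without any causeways touching.

The *territory* of a node consists of its bar and its causeways. Everything drawn so far has $O(\nu^2\kappa)=O(s/\nu)$ cells. All cells that we do not mention are water.

**The blue square and the snake.** Replace $\sigma$ by an $s\times s$ block $B$ of unit squares, with rows numbered upward from $1$. Its four causeways arrive from below in columns $c_1<c_2<c_3<c_4$. Place $B$ so that these columns are more than $\Delta$ from its sides. A triangulation has a unique embedding up to reflection, so the four colors still alternate. After reflecting if necessary, they are red, blue, red, blue.

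Choose columns $c_1=g_1<\dots<g_\kappa=c_3$ that are at least $\Delta$ apart. Put $y^-=\Delta$ and $y^+=s-\Delta$. The snake starts at $(g_1,1)$ and climbs to row $y^+$. It then runs right to column $g_2$, descends to row $y^-$, runs right to $g_3$, and continues in this pattern. Since $\kappa$ is even, its last run descends, and we continue that run to $(g_\kappa,1)$.

Inside each U-turn we make a thin lake, called a *slit*. For a horizontal run from $g_i$ to $g_{i+1}$, remove the cells strictly between these columns in row $y^+-1$ if $i$ is odd, and in row $y^-+1$ if $i$ is even. The slits have $O(s/\nu)$ cells in total. The rest of $B$ outside the snake has two components: an *inner* one containing $(c_2,1)$, and an *outer* one containing $(c_4,1)$.

**The red square.** Below the drawing, place another $s\times s$ block $R$ of unit squares, and join it to the bar of $v_0$ by one cell. Both become part of the territory of $v_0$.

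**The initial plan.** Give each territory the color of its node. Color the rectangles by a valid setting with $\sigma$ red. Color the snake red and the rest of $B$ blue. This plan is contiguous.

We finish by equalizing the two districts. Each has coast length $4s+O(s/\nu)$, and they share the same cut. Their perimeters are even, so they differ by $2\ell$ for some integer $\ell=O(s/\nu)$. Give the district with the smaller perimeter a straight pier of $\ell$ cells, attached to the middle of the far side of its square. The perimeters are now equal.

The snake has $\Theta(\kappa s)$ cells, so the red area exceeds the blue area by a positive amount that is $o(s^2)$. Remove this many cells from $R$, starting at a bottom corner and working row by row inside the corner block of side $\lfloor s/3\rfloor$. Each cell has exactly two exposed sides when it is removed, so the perimeter does not change.

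The resulting plan $d$ satisfies

$$A_1=A_2,\qquad P_1=P_2.\tag{2}$$

Both $n$ and $A$ equal $(2+o(1))s^2$. Every border between adjacent units has length one. The vertical runs of the snake give $d$ at least $\kappa s$ cut edges.

### 4.4. Correctness of the Reduction

Call a unit *frozen* if every unit within $h$ hops has its color under $d$. Frozen units keep their colors throughout $N^h[d]$. We first show that rerouting the snake never saves a cut edge.

**Lemma 5.** *Suppose that $d'\in N^h[d]$ has a red path $\Pi$ inside $B$ from $(c_1,1)$ to $(c_3,1)$. Then $d'$ has at least as many cut edges inside $B$ as $d$ has.*

*Proof.* The cells of $B$ that are more than $h$ hops from the snake are frozen and blue. Call these cells and the slit cells *obstacles*. The path $\Pi$ avoids them.

The obstacles on the inner side of the snake form a connected set containing $(c_2,1)$. It consists of a band along the bottom of $B$, the middle of each gap between runs that opens downward, and the slit that closes that gap. Likewise, the outer obstacles form a connected set containing $(c_4,1)$. Since $c_1<c_2<c_3<c_4$, planarity of the $s\times s$ grid forces $\Pi$ to meet every grid path from an inner obstacle to an outer one.

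Let $J$ be a maximal sequence of consecutive snake cells in a row or in a column. Thus $J$ is a whole run, or a single cell viewed across its run. Each of its two ends faces a blue cell of $B$, a slit, or the bottom side of $B$. Over all $J$, the ends that face blue cells correspond one-to-one to the cut edges of $d$ inside $B$.

Extend $J$ by $h+1$ cells at each such end, and call the result $\hat J$. By the choice of $\Delta$, the last cell of each extension is frozen and blue, and the paths $\hat J$ are pairwise edge-disjoint. If $\hat J$ contains a red cell, it contains a cut edge of $d'$ for each extended end. So it suffices to show that $\Pi$ meets every $\hat J$.

The first and last vertical runs contain the endpoints of $\Pi$. If $J$ is any other vertical run or a single cell, then $\hat J$, together with any slit cell that it faces, joins an inner obstacle to an outer one. Hence $\Pi$ meets it.

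Finally, let $J$ be a horizontal run in row $y^+$. Among the non-obstacle cells in rows $y^+$ and above, take the component that contains $J$. Frozen columns separate it from the other runs. By the previous case, applied to an interior cell of $J$, the path $\Pi$ visits this component. It starts outside the component and can enter only in row $y^+$, where the component is contained in $\hat J$. For a run in row $y^-$, argue in the same way with rows $y^-$ and below. $\square$

*Proof of Theorem 3.* The construction takes polynomial time. In any plan with at least $\kappa s$ cut edges, each district has perimeter at least $\kappa s$ and area at most $3s^2$. For large $\nu$, its score therefore satisfies

$$\mathrm{PP}\le\frac{12\pi}{\kappa^2}=O\!\left(\frac{\nu^6}{n}\right)\le n^{-1+\varepsilon},\tag{3}$$

because $n^\varepsilon\ge\kappa^{2\varepsilon}\ge\nu^8$. In particular, (3) holds for $d$.

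Suppose that $\varphi$ is satisfiable. Recolor the rectangles by a valid setting with $\sigma$ blue, and recolor the snake blue. Under $d$, each rectangle touches both colors and each snake cell touches a blue cell. So the new plan lies in $N^1[d]$. It is contiguous because the setting is valid. Each district has area $(1+o(1))s^2$ and perimeter $4s+O(s/\nu)$, so its score is $\pi/4-o(1)$. In this plan and in $d$, each district has $(1+o(1))n/2$ units.

Now suppose that $\varphi$ is unsatisfiable, and let $d'\in N^h[d]$ be contiguous. From each causeway, set aside the $h$ cells nearest its switch. What remains of each territory is connected and frozen, and we call it the *core*.

We claim that $d'$ has a red path inside $B$ from $(c_1,1)$ to $(c_3,1)$. Suppose not. Define a setting by coloring the rectangles as in $d'$ and coloring $\sigma$ blue. A monochromatic simple path between two cores cannot enter a territory of the other color, because that territory's core makes each of its causeways a dead end. Hence blue paths between blue cores give blue walks in $\Gamma^+$. Red paths between red cores give red walks, since by assumption they cannot cross $B$. Every switch also has a neighbor of its own color. The setting is thus valid, contradicting Lemma 4.

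By Lemma 5, $d'$ has at least as many cut edges inside $B$ as $d$ has. Next, consider a rectangle with $\delta$ red and $\delta$ blue causeways. Whatever its color under $d'$, exactly $\delta$ of these causeways lead to cores of the opposite color, and each contributes a cut edge. Under $d$, the rectangle accounts for exactly $\delta$ cut edges, and $d$ has no other cut edges outside $B$. So $d'$ has at least as many cut edges as $d$, and (3) applies to it.

Let $A_j'$ and $P_j'$ be the areas and perimeters under $d'$. The sum of the two perimeters is the total coast length plus twice the number of cut edges. By the Cauchy-Schwarz inequality and (2),

$$F(d')\ \ge\ \frac{(P_1'+P_2')^2}{A_1'+A_2'}\ \ge\ \frac{(P_1+P_2)^2}{A_1+A_2}\ =\ F(d).\qquad\square$$

The gap also applies to the other two objectives of Belotti et al. (2025): the average Polsby-Popper score and the average Schwartzberg score $\mathrm{PP}^{-1/2}$.

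**Corollary 2.** *Fix $h\ge1$ and $\varepsilon\in(0,1/2)$. Let $k=2$ and enforce contiguity, with or without a fixed positive relative population tolerance. On the maps of Theorem 3, the Cleanup decision problem is strongly NP-complete. It is NP-hard to approximate the best plan in $N^h[d]$ within*

- *$n^{1-\varepsilon}$ for the average inverse Polsby-Popper score or the average Polsby-Popper score;*
- *$n^{1/2-\varepsilon}$ for the average Schwartzberg score.*

*Returning $d$ achieves ratios $O(n)$ and $O(\sqrt n)$, respectively.*

*Proof.* For hardness, apply Theorem 3 with a sufficiently small parameter in place of $\varepsilon$. For the last claim, every district of a lattice map satisfies $4\sqrt{A_j}\le P_j\le4A_j$. Since $A_j\le19n$, its Polsby-Popper score lies between $\pi/(76n)$ and $\pi/4$. $\square$

## 5. Conclusion and Future Work

The difficulty of *Cleanup* does not depend on large numbers or tiny improvements. With relaxed constraints, the decision problem is strongly NP-complete for three districts on a grid graph. This contrasts with the pseudopolynomial algorithm of Haunert et al. (2026) for a single district. With two contiguous districts on the maps of Theorem 3, no polynomial-time algorithm has a better approximation exponent than keeping the current plan, unless P = NP.

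Several questions remain. We have not determined the complexity of the relaxed problem for two districts on planar maps with unary data. We also do not know whether the relaxed problem on planar maps has a polynomial-time approximation scheme for each fixed $k$. Finally, Theorem 3 uses lakes, and it would be useful to know whether a similar gap holds for units of bounded size in a state without them.
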